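# A SHARP SMOOTHNESS THRESHOLD FOR THE POWELL–YUAN RECURSIVE QUADRATIC PROGRAMMING ALGORITHM

Claude

*Autonomous unpublished manuscript*

Powell and Yuan proved that their algorithm for equality constrained optimization converges globally, and eventually accepts superlinear steps, if the functions have continuous second derivatives. We keep their other assumptions (bounded iterates and matrices, independent constraint gradients, and uniformly positive definite reduced matrices) and determine how much smoothness is needed. If the first derivatives are Hölder continuous with exponent $a>\frac12$, then every accumulation point of the unchanged algorithm is stationary, and accuracy $\varepsilon$ is reached in $O(\varepsilon^{-1-1/a})$ iterations. If $a=\frac12$, the iterates can converge to a point that is not stationary. Damping the multiplier estimates extends global convergence to all continuously differentiable functions. In both convergent cases, a sequence of superlinear steps is eventually accepted if second derivatives exist at the limit point alone.

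*Key words:* Equality constraints, Fletcher's penalty function, Hölder continuity, Maratos effect, recursive quadratic programming, worst-case complexity.

## 1. Introduction

We study the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad c(x)=0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ have continuous first derivatives. Second derivatives need not exist.

The algorithm of Powell and Yuan [12] obtains search directions from quadratic programming subproblems and tests step-lengths with Fletcher's exact penalty function [8]. Under Conditions 3.1 below, they prove that all accumulation points are stationary [12, Theorem 3.6] and that the Maratos effect does not occur [12, Theorem 4.3]. The algorithm evaluates only first derivatives, but both theorems assume continuous second derivatives.

Later work has treated trust regions [13], inequality constraints [4, 7], efficient implementation [5] and worst-case complexity [10]. As far as we know, every convergence analysis that is based on Fletcher's function requires at least Lipschitz continuous first derivatives. Then the least squares multipliers have bounded difference quotients, which keeps the penalty parameter bounded. Lipschitz continuity is also assumed in the $O(\varepsilon^{-2})$ bounds for other penalty methods [3, 17], and in the superlinear convergence results of Qi [14] and Facchinei [6] for semismooth gradients. Continuous first derivatives suffice for Han's method [11], but its nondifferentiable penalty function can reject superlinear steps.

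We analyse the algorithm of [12] without Lipschitz continuity, allowing the penalty parameter to diverge. Assume Conditions 3.1, and let the gradients of the objective and of the constraints be Hölder continuous with exponents $a$ and $b$, where $0<a\le b\le1$. We prove the following results.

1. The unchanged algorithm is guaranteed to have a stationary accumulation point if and only if $a+b>1$. The corresponding criterion for general concave moduli of continuity is also necessary and sufficient.
2. If $a+b>1$ and $a\ge\frac13$, then every accumulation point is stationary, and the first order conditions are satisfied to accuracy $\varepsilon$ within $O(\varepsilon^{-1-1/a})$ iterations. Thus, for $a=b$, Theorem 3.6 of [12] is true precisely when $a>\frac12$.
3. If the change in the multiplier estimate is scaled by the step-length, then every accumulation point is stationary for all continuously differentiable $f$ and $c$. The iteration bound then holds for every $a>0$.
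4. If $a+b>1$, or if this scaling is used, then Theorem 4.3 of [12] needs second derivatives only at the limit point, and they may be one-sided.

The iteration bound has the order that is known for unconstrained problems with Hölder continuous gradients [2, 16].

Section 2 states both versions of the algorithm. Sections 3 and 4 give the global and local analysis. Section 5 contains the examples that establish sharpness, and Section 6 discusses the results and their limitations.

## 2. The algorithm

Let $g=\nabla f$, and let $A$ be the $n\times m$ matrix of constraint gradients, which is assumed to have rank $m$. Using the 2-norm, we define

$$\lambda(x)=A(x)^+g(x),\qquad \chi(x)=\|g(x)-A(x)\lambda(x)\|+\|c(x)\|,$$

where $A^+=(A^TA)^{-1}A^T$. A point is *stationary* if $\chi(x)=0$. We also define

$$\Psi(x,y,\sigma)=f(x)-y^Tc(x)+\tfrac12\sigma\|c(x)\|^2,$$

so that $\Psi(x,\lambda(x),\sigma)$ is Fletcher's function.

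Iteration $k$ starts from a point $x_k$, a multiplier estimate $y_k$, a penalty parameter $\sigma_{k,-1}$ and a symmetric matrix $B_k$. Writing $g_k=g(x_k)$ and so on, we let $d_k$ minimize $g_k^Td+\frac12d^TB_kd$ subject to the linearized constraints. Thus

$$g_k+B_kd_k=A_k\bar\lambda_k,\qquad c_k+A_k^Td_k=0 \tag{2.1}$$

for some $\bar\lambda_k$. The trial step-lengths are $\beta_{k,0}=1$ and $\beta_{k,i}\in[\beta_1\beta_{k,i-1},\beta_2\beta_{k,i-1}]$ for $i\ge1$, where $0<\beta_1\le\beta_2<1$. The trial multipliers are given either by the *original rule*

$$y_{k,i}=\lambda(x_k+\beta_{k,i}d_k), \tag{2.2}$$

or by the *damped rule*

$$y_{k,i}=y_k+\beta_{k,i}[\lambda(x_k+\beta_{k,i}d_k)-y_k]. \tag{2.3}$$

The line search function

$$\Phi_{k,i}(\theta)=\Psi\big(x_k+\theta d_k,\ y_k+\theta(y_{k,i}-y_k)/\beta_{k,i},\ \sigma_{k,i}\big),\qquad 0\le\theta\le\beta_{k,i},$$

has, by (2.1), the initial slope

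$$\Phi'_{k,i}(0)=g_k^Td_k+y_k^Tc_k-\frac{(y_{k,i}-y_k)^Tc_k}{\beta_{k,i}}-\sigma_{k,i}\|c_k\|^2
=-d_k^TB_kd_k+u_{k,i}^Tc_k-\sigma_{k,i}\|c_k\|^2, \tag{2.4}$$

where

$$u_{k,i}=y_k-\bar\lambda_k-(y_{k,i}-y_k)/\beta_{k,i}.$$

Put $\rho_{k,i}=\max\{-2d_k^TB_kd_k,\ 2u_{k,i}^Tc_k-d_k^TB_kd_k\}$. The penalty parameter is

$$\sigma_{k,i}=\begin{cases}\sigma_{k,i-1},&\text{if }\sigma_{k,i-1}\|c_k\|^2\ge\rho_{k,i},\\ \max\{2\sigma_{k,i-1},\ \rho_{k,i}/\|c_k\|^2\},&\text{otherwise.}\end{cases} \tag{2.5}$$

Condition 3.1(iii) below ensures that the first case applies when $c_k=0$. This choice gives

$$\Phi'_{k,i}(0)\le-\tfrac12\big[d_k^TB_kd_k+\sigma_{k,i}\|c_k\|^2\big]\le-\tfrac14\sigma_{k,i}\|c_k\|^2. \tag{2.6}$$

The trial is accepted if

$$\Phi_{k,i}(\beta_{k,i})\le\Phi_{k,i}(0)+\mu\beta_{k,i}\Phi'_{k,i}(0). \tag{2.7}$$

The steps are as follows.

*Step 0.* Choose $x_1$, $B_1$, $\beta_1$, $\beta_2$, $\mu\in(0,\frac12)$, $\sigma_{1,-1}>0$ and one of the two rules. Set $y_1=\lambda(x_1)$ and $k=1$.

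*Step 1.* Calculate $d_k$, and stop if it is zero. Set $i=0$.

*Step 2.* Calculate $\beta_{k,i}$, $y_{k,i}$ and $\sigma_{k,i}$. If (2.7) fails, increase $i$ by one and repeat this step.

*Step 3.* Set $\alpha_k=\beta_{k,i}$, $x_{k+1}=x_k+\alpha_kd_k$, $y_{k+1}=y_{k,i}$ and $\sigma_{k+1,-1}=\sigma_{k,i}$. Choose $B_{k+1}$, increase $k$ by one and return to Step 1.

With the original rule this is exactly the algorithm of [12], formula (2.5) being a rearrangement of their (2.7)–(2.8). The idea of moving the multipliers in proportion to the step-length is taken from Schittkowski [15] and Gill et al. [9], who move them towards $\bar\lambda_k$. Rule (2.3) keeps the target of [12], so the two rules agree for unit steps.

## 3. Global convergence

The algorithm stops only at a stationary point, so we suppose that it does not stop. The following assumptions from [12] are in force throughout Sections 3 and 4.

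**Conditions 3.1.** (i) The sequences $\{x_k\}$ and $\{B_k\}$ are bounded.

(ii) The rank of $A(x)$ is $m$ for every $x$.

(iii) There is $\delta>0$ such that $h^TB_kh\ge\delta\|h\|^2$ whenever $A_k^Th=0$.

The letter $C$ denotes positive constants that are independent of $k$ and $i$. When discussing one trial we omit these subscripts and write

$$x^+=x+\beta d,\quad y^+=y_{k,i},\quad \sigma^-=\sigma_{k,i-1},\quad s=\beta\|d\|,\quad E=\|d\|^2+\sigma\|c\|^2.$$

The first lemma is essentially contained in [12].

**Lemma 3.2.** *The directions $d_k$ are bounded, and there are positive constants $C_0$ and $\eta$ such that*

$$d^TBd\ge\tfrac12\delta\|d\|^2-C_0\|c\|^2,\qquad \chi(x)+\|\bar\lambda-\lambda(x)\|\le C\|d\|,\qquad \Phi'(0)\le-\eta E. \tag{3.1}$$

**Proof.** Write $d=e+h$, where $e=-(A^+)^Tc$ and $A^Th=0$. Then $\|e\|\le C\|c\|$. The equation $h^T(g+Be+Bh)=0$ gives $\delta\|h\|\le\|g+Be\|$, so $d$ is bounded.

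The first inequality follows from $d^TBd\ge\delta\|h\|^2-C\|h\|\|e\|-C\|e\|^2$ and $\|d\|^2=\|h\|^2+\|e\|^2$. The second follows from

$$c=-A^Td,\qquad \bar\lambda-\lambda(x)=A^+Bd,\qquad g-A\lambda(x)=-(I-AA^+)Bd.$$

Finally, (2.6) bounds both $\sigma\|c\|^2$ and $d^TBd$ above by $4|\Phi'(0)|$. Since $\sigma\ge\sigma_{1,-1}$, the first inequality now gives the third. □

Let $\Omega$ be a closed ball containing all the points $x_k$ and $x_k+d_k$. Under either rule, the multiplier estimates lie in the convex hull of $\lambda(\Omega)$, so they are bounded.

By a *modulus* we mean a concave, strictly increasing function from $[0,\infty)$ onto itself. Let $\omega$ and $\omega_c$ be moduli, with $\omega_c\le\omega$ on $[0,1]$, such that

$$\|g(x)-g(x')\|\le C\omega(\|x-x'\|),\qquad \|A(x)-A(x')\|\le C\omega_c(\|x-x'\|) \tag{3.2}$$

on $\Omega$. Such moduli always exist, because a continuous function on a closed ball has a concave modulus of continuity. The ratios $\omega(s)/s$ and $\omega_c(s)/s$ are nonincreasing, and $s+\omega_c(s)\le C\omega(s)$ for $s\le\operatorname{diam}\Omega$.

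For the original rule we shall need either the condition

$$\liminf_{s\downarrow0}\ \omega(s)\,\omega_c(s)/s=0, \tag{3.3}$$

or the stronger condition

$$\omega(s)\,\omega_c(s)=o(s)\quad\text{and}\quad\omega(s)^3=O(s)\qquad\text{as } s\downarrow0. \tag{3.4}$$

If $\omega=\omega_c$, then (3.4) is just $\omega(s)=o(\sqrt s)$. If $A$ is Lipschitz continuous, then (3.3) holds for every continuously differentiable $f$.

The variation of the derivatives along a trial step is

$$v=\max_{0\le\theta\le\beta}\big\{\|g(x+\theta d)-g(x)\|+\|A(x+\theta d)-A(x)\|\big\}\le C\omega(s).$$

The map $(g,A)\mapsto A^+g$ is Lipschitz continuous on compact sets where $A$ has full rank, so $\|\lambda(x^+)-\lambda(x)\|\le Cv$. Hence the original rule gives

$$\|u\|\le C(\|d\|+v/\beta)\le C\|d\|\,\omega(s)/s, \tag{3.5}$$

while the damped rule gives

$$u=2y-\bar\lambda-\lambda(x^+),\qquad \|u\|\le C. \tag{3.6}$$

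We now limit the size of an increase in the penalty parameter. Let $\hat\sigma=\max\{\sigma_{1,-1},4C_0\}$.

**Lemma 3.3.** *If a trial increases the penalty parameter to a value $\sigma>\hat\sigma$, then*

$$\sigma\|c\|\le C\|u\|,\qquad \sqrt\sigma\,\|d\|\le C\|u\|. \tag{3.7}$$

*For the original rule there is also a constant $C_1$ such that*

$$\sqrt\sigma\le C_1\,\omega(s)/s. \tag{3.8}$$

**Proof.** We have $c\ne0$ and $\sigma^-\|c\|^2<\rho$, so $\sigma\|c\|^2\le2\rho$. If $\rho=-2d^TBd$, then (3.1) gives $\sigma\le4C_0$, which is excluded. Therefore $\rho=2u^Tc-d^TBd$, and (3.1) gives

$$\delta\|d\|^2+\tfrac12\sigma\|c\|^2\le4\|u\|\|c\|.$$

The left side is at least $\frac12\sigma\|c\|^2$ and at least $\sqrt{2\delta\sigma}\,\|d\|\|c\|$. This proves (3.7), and (3.8) follows from (3.5). □

The next lemma identifies the possible causes of a rejection.

**Lemma 3.4.** *There is $\kappa_0>0$ such that every rejected trial satisfies at least one of the inequalities*

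$$\beta\ge\kappa_0,\qquad v\ge\kappa_0\sqrt E,\qquad \sqrt\sigma\,\|d\|\,\omega_c(s)\ge\kappa_0\sqrt E. \tag{3.9}$$

*Moreover, every line search is finite.*

**Proof.** Put $R=f(x^+)-f(x)-\beta g^Td$ and $r=c(x^+)-(1-\beta)c$. Integration along the step gives $|R|\le sv$, $\|r\|\le sv$ and $\|r\|\le Cs\,\omega_c(s)$. From (2.4) we obtain the identity

$$\begin{aligned}\Phi(\beta)-\Phi(0)-\beta\Phi'(0)={}&R-r^Ty^++\beta(y^+-y)^Tc\\&+\tfrac12\sigma\big[\beta^2\|c\|^2+2(1-\beta)c^Tr+\|r\|^2\big].\end{aligned} \tag{3.10}$$

The first two terms on the right are at most $Csv$. For the original rule, so is the third, because $\|c\|\le C\|d\|$.

For the damped rule we have $2(y^+-y)=\beta[\lambda(x^+)-\bar\lambda-u]$. Further, (2.4) and (2.6) give $-u^Tc\le|\Phi'(0)|$. Thus, using (3.1),

$$\beta(y^+-y)^Tc\le\tfrac12\beta^2\big[C(v+\|d\|)\|d\|+|\Phi'(0)|\big]\le Csv+C\beta^2|\Phi'(0)|.$$

Let $Z=\sqrt\sigma\,\|d\|\,\omega_c(s)/\sqrt E$. The last term of (3.10) is at most $C\beta E(\beta+Z+Z^2)$, and $sv\le\beta v\sqrt E$. Since $\eta E\le|\Phi'(0)|$, both rules give

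$$\Phi(\beta)-\Phi(0)-\beta\Phi'(0)\le C\beta|\Phi'(0)|\big[\beta+v/\sqrt E+Z+Z^2\big].$$

For a rejected trial the left side exceeds $(1-\mu)\beta|\Phi'(0)|$, which proves (3.9).

In an infinite line search, $\beta$, $v$ and $\omega_c(s)$ would tend to zero, with $E\ge\|d\|^2>0$. We would also have $Z\to0$, because $Z\le\|d\|\omega_c(s)/\|c\|$ if $c\ne0$, while $\sigma$ is fixed if $c=0$. This contradicts (3.9). □

We say that a trial is of *type I* if $i=0$ or if the preceding trial satisfies the first inequality of (3.9). Otherwise it is of *type II* if the preceding trial satisfies the second inequality, and of *type III* if it satisfies only the third. One reduction of the step multiplies $\beta$, $\omega(s)$ and $\omega_c(s)$ by factors of at least $\beta_1$. Hence there is $\kappa>0$ such that

$$\begin{aligned}
&\text{type I:}&&\beta\ge\kappa\quad\text{and}\quad\omega(s)\ge\kappa\|d\|,\\
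&\text{type II:}&&\omega(s)\ge\kappa\,(\|d\|^2+\sigma^-\|c\|^2)^{1/2},\\
&\text{type III:}&&\sqrt{\sigma^-}\,\omega_c(s)\ge\kappa.
\end{aligned} \tag{3.11}$$

In a trial of type III, the step may be short because the penalty parameter is large, and (3.8) allows a short step to make it larger still. Condition (3.3) stops this process.

**Lemma 3.5.** *Let the original rule be used and let (3.3) hold. If the values of $\sigma$ produced by increases on trials of types I and II are bounded, then the penalty parameter is eventually constant.*

**Proof.** Let $\bar\sigma\ge\hat\sigma$ bound these values. By (3.3) we can choose $\bar s>0$ such that

$$\sqrt{\bar\sigma}\,\omega_c(\bar s)<\kappa,\qquad C_1\omega(\bar s)\,\omega_c(\bar s)/\bar s<\kappa.$$

We prove by induction over the trials that $\sqrt\sigma\,\omega_c(\bar s)<\kappa$. Only an increase to a value above $\bar\sigma$ needs attention, and such a trial is of type III. The induction hypothesis and (3.11) give $s>\bar s$. Then (3.8) gives $\sqrt\sigma\le C_1\omega(\bar s)/\bar s$, which completes the induction. The parameter is therefore bounded, and each increase at least doubles it. □

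The numbers $\Psi_k=\Psi(x_k,y_k,\sigma_{k,-1})$ are bounded below. By (2.7) and (3.1) they satisfy

$$\Psi_{k+1}\le\Psi_k+\tfrac12(\sigma_{k+1,-1}-\sigma_{k,-1})\|c_k\|^2-\mu\eta\,\|d_k\|\,\|x_{k+1}-x_k\|. \tag{3.12}$$

This gives our first convergence theorem.

**Theorem 3.6.** *If Conditions 3.1 and (3.3) hold, then the original algorithm gives $\liminf\|d_k\|=0$. In particular, it has a stationary accumulation point.*

**Proof.** Suppose that $\|d_k\|\ge\varepsilon>0$ for all $k$. Trials of types I and II have $s\ge\omega^{-1}(\kappa\varepsilon)$, so (3.8) bounds the increases that they produce. By Lemma 3.5, the penalty parameter is eventually constant. Now (3.11) bounds $s$ away from zero on all trials, and (3.12) gives the contradiction $\Psi_k\to-\infty$. The last assertion follows from (3.1) and the continuity of $\chi$. □

To treat all accumulation points, we show that the total effect of the increases in (3.12) is finite, even if there are infinitely many of them. Let $\varepsilon_k=\min_{j\le k}\|d_j\|$.

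**Lemma 3.7.** *Suppose either that the damped rule is used, or that the original rule is used and (3.4) holds. Then*

$$\sum_k(\sigma_{k+1,-1}-\sigma_{k,-1})\|c_k\|^2\le C, \tag{3.13}$$

*and every trial of iteration $k$ satisfies*

$$\omega(s)\ge\varepsilon_k/C. \tag{3.14}$$

**Proof.** Each increase at least doubles the parameter. Hence (3.13) holds if there is a constant $\bar\sigma$ such that every increase to a value $\sigma>\bar\sigma$ satisfies

$$\sigma\|c\|^2\le C/\sqrt{\sigma^-}. \tag{3.15}$$

By (3.11), inequality (3.14) needs proof only for trials of type III.

For the damped rule, take $\bar\sigma=\hat\sigma$. Relations (3.6) and (3.7) give $\sigma\|c\|^2\le C/\sigma$ at these increases, which implies (3.15). They also show that every parameter used up to iteration $k$ is at most $C/\varepsilon_k^2$. Thus a trial of type III has $\omega_c(s)\ge\varepsilon_k/C$, and (3.14) follows.

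For the original rule, (3.8) implies $s\le C/\sqrt\sigma$. By (3.4) we can therefore choose $\bar\sigma\ge\hat\sigma$ so that every increase to a value $\sigma>\bar\sigma$ satisfies

$$\sqrt\sigma\,\omega_c(s)\le C_1\omega(s)\,\omega_c(s)/s<\kappa. \tag{3.16}$$

Such a trial cannot be of type III. If it is of type I, then (3.5) gives $\|u\|\le C$, and (3.15) follows as before. If it is of type II, then (3.7), (3.5), (3.11) and (3.4) give

$$\sigma\|c\|^2\le C\|c\|\|d\|\frac{\omega(s)}s\le\frac{C\,\omega(s)^3}{s\sqrt{\sigma^-}}\le\frac C{\sqrt{\sigma^-}}.$$

This proves (3.15).

Finally, consider a trial of type III under the original rule. If $\sigma^-\le\bar\sigma$, then (3.11) bounds $s$ away from zero, which implies (3.14). Otherwise $\sigma^-$ was produced by an earlier trial of type I or II, with a step of length $s'$ say. By (3.16) and (3.11),

$$\sqrt{\sigma^-}\,\omega_c(s')<\kappa\le\sqrt{\sigma^-}\,\omega_c(s).$$

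Hence $s>s'$, and $\omega(s)\ge\omega(s')\ge\kappa\varepsilon_k$. □

We can now prove the main global result.

**Theorem 3.8.** *Let $f$ and $c$ be continuously differentiable and let Conditions 3.1 hold. Suppose either that the original rule is used and (3.4) holds, or that the damped rule is used. Then every accumulation point of $\{x_k\}$ is stationary. There is a constant $C$ such that, for every $\varepsilon>0$, a point with $\chi(x_k)\le\varepsilon$ is reached after at most*

$$\frac{C}{\varepsilon\,\omega^{-1}(\varepsilon/C)} \tag{3.17}$$

*iterations. If $\omega(s)=s^a$, then as $\varepsilon\downarrow0$ this number is $O(\varepsilon^{-1-1/a})$, and each of these iterations makes $O(|\log\varepsilon|)$ trials.*

**Proof.** Relations (3.12), (3.13) and (3.1) imply

$$\sum_k\chi(x_k)\,\|x_{k+1}-x_k\|\le C. \tag{3.18}$$

Suppose that $\chi(x_k)>\varepsilon$ for all $k\le N$. By (3.1) and (3.14), every trial of the first $N$ iterations has $s\ge\omega^{-1}(\varepsilon/C)$. Hence (3.18) bounds $N$ by (3.17). The bound on the number of trials follows from $s\le\beta_2^i\|d_k\|$.

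In particular $\liminf\chi(x_k)=0$. Suppose that $\chi(x_k)\ge2\varepsilon>0$ for infinitely many $k$. For each such $k$, let $l$ be the first later index with $\chi(x_l)<\varepsilon$. Then

$$\|x_l-x_k\|\le\varepsilon^{-1}\sum_{j\ge k}\chi(x_j)\|x_{j+1}-x_j\|\to0,$$

which contradicts the uniform continuity of $\chi$ on $\Omega$. Thus $\chi(x_k)\to0$. □

## 4. A local convergence property

We now show that superlinear steps are accepted under an assumption on second derivatives at one point. In addition to Conditions 3.1, we require the following for some point $x^*$.

**Conditions 4.1.** (i) $\|x_k+d_k-x^*\|=o(\|x_k-x^*\|)$ as $k\to\infty$.

(ii) There are continuous maps $G$ and $H$, positively homogeneous of degree one, such that

$$g(x^*+z)=g(x^*)+G(z)+o(\|z\|),\qquad A(x^*+z)=A(x^*)+H(z)+o(\|z\|).$$

(iii) Either the damped rule is used, or the original rule is used and (3.3) holds.

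Part (ii) holds if $g$ and $A$ are differentiable at $x^*$. Convergence of $\{x_k\}$ is not assumed. Put $t_k=\|x_k-x^*\|$.

**Lemma 4.2.** *The iterates converge to $x^*$, this point is stationary, and $\sigma_{k,0}t_k^2\to0$.*

**Proof.** Since $d_k\ne0$, Condition 4.1(i) gives $t_k>0$ for large $k$, and $\|d_k\|/t_k\to1$. It also gives

$$(1-2\alpha_k)t_k\le t_{k+1}\le t_k \tag{4.1}$$

for large $k$. For the original rule, Theorem 3.6 gives $\liminf\|d_k\|=0$. The same holds for the damped rule, since otherwise (3.12)–(3.14) would give $\Psi_k\to-\infty$. Thus $t_k\to0$, and $\chi(x^*)=0$ by (3.1).

Uniformly for $0\le\theta\le1$, we have $x_k+\theta d_k-x^*=(1-\theta)(x_k-x^*)+o(t_k)$. The maps $G$ and $H$ are homogeneous and are uniformly continuous on the unit ball. Therefore

$$\begin{aligned}g(x_k+\theta d_k)&=(1-\theta)g_k+\theta g(x^*)+o(t_k),\\ A(x_k+\theta d_k)&=(1-\theta)A_k+\theta A(x^*)+o(t_k),\end{aligned} \tag{4.2}$$

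uniformly in $\theta$. Also $g_k-g(x^*)$ and $A_k-A(x^*)$ are $O(t_k)$. It follows that

$$v\le(C\beta+o(1))\|d_k\|, \tag{4.3}$$

uniformly over the trials of iteration $k$.

Consider the original rule. For large $k$, (4.3) shows that the second inequality of (3.9) can hold only if $\beta$ is at least a positive constant. Hence $\beta$ is bounded away from zero on trials of types I and II. For these trials, (3.5) and (4.3) give $\|u\|\le C\|d\|$, so (3.7) bounds the increases that they produce. By Lemma 3.5 the penalty parameter is bounded, which is sufficient.

Now consider the damped rule, and put $\lambda^*=\lambda(x^*)$. Since $t_k\to0$, (4.1) implies $\sum\alpha_k=\infty$. We also have

$$\|y_{k+1}-\lambda^*\|\le(1-\alpha_k)\|y_k-\lambda^*\|+\alpha_k\|\lambda(x_{k+1})-\lambda^*\|,$$

where the last norm tends to zero. Hence $y_k\to\lambda^*$, and (3.6) and (3.1) give $\max_i\|u_{k,i}\|\to0$.

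We may suppose that the penalty parameter is unbounded. Then the value $\sigma_{k,0}$ was produced on an iteration $j\le k$, where $j\to\infty$ as $k\to\infty$. For large $k$, (4.1) and (3.7) give

$$\sqrt{\sigma_{k,0}}\;t_k\le2\sqrt{\sigma_{k,0}}\,\|d_j\|\le C\max_i\|u_{j,i}\|\to0.\qquad\square$$

As in [12], the remaining step is to compare the change in the line search function with half of its initial slope.

**Theorem 4.3.** *If Conditions 3.1 and 4.1 hold, then $x_{k+1}=x_k+d_k$ for all sufficiently large $k$. Hence the iterates converge Q-superlinearly to the stationary point $x^*$.*

**Proof.** Both rules give $y_{k,0}=\lambda(x_k+d_k)$, which is $\lambda(x^*)+o(t_k)$ by (4.2). Define $\ell(x)=f(x)-y_{k,0}^Tc(x)$. Then $\nabla\ell(x^*)=o(t_k)$. By (2.1) and (2.4),

$$\Phi_{k,0}(0)+\tfrac12\Phi'_{k,0}(0)=\ell(x_k)+\tfrac12d_k^T\nabla\ell(x_k),$$

the terms in $y_k$ and $\sigma_{k,0}$ having cancelled. Consequently

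$$\begin{aligned}\Phi_{k,0}(1)-\Phi_{k,0}(0)-\tfrac12\Phi'_{k,0}(0)={}&\int_0^1d_k^T\big[\nabla\ell(x_k+\theta d_k)-(1-\theta)\nabla\ell(x_k)\big]\,d\theta\\&+\tfrac12\sigma_{k,0}\|c(x_k+d_k)\|^2.\end{aligned}$$

By (4.2), the expression in square brackets is $\theta\nabla\ell(x^*)+o(t_k)=o(t_k)$. By (2.1) and (4.3), $\|c(x_k+d_k)\|=O(t_k^2)$. Lemma 4.2 now shows that the right side is $o(\|d_k\|^2)$. Therefore

$$\Phi_{k,0}(1)-\Phi_{k,0}(0)-\mu\Phi'_{k,0}(0)\le-(\tfrac12-\mu)\eta\|d_k\|^2+o(\|d_k\|^2),$$

which is negative for large $k$. □

For twice continuously differentiable functions we may take $\omega(s)=\omega_c(s)=s$, so Theorems 3.8 and 4.3 contain both theorems of [12]. For such functions, Boggs, Tolle and Wang [1] relate Condition 4.1(i) to the matrices $B_k$.

## 5. Two examples

The first example proves that (3.3) is necessary in Theorem 3.6.

**Theorem 5.1.** *Let $\omega$ and $\omega_c$ be moduli, with $\omega_c\le\omega$ on $[0,1]$, for which (3.3) fails. Let the original algorithm use $\beta_{k,i}=2^{-i}$, any $\mu\in(0,\frac12)$ and any $\sigma_{1,-1}>0$. Then there is a problem with $n=2$ and $m=1$, satisfying (3.2) on every ball, and there are a starting point and matrices $B_k$, such that Conditions 3.1 hold and the iterates converge to a point that is not stationary.*

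**Proof.** The iterates are unchanged if $c$ is multiplied by a positive constant and $\sigma_{1,-1}$ is divided by its square. We may therefore choose $\sigma_{1,-1}$. The iterations will alternate between a very short step that raises the penalty parameter and a longer step that reduces $c$.

*The scales.* For all integers $j\ge j_0$, where $j_0$ is sufficiently large, put

$$\Delta_j=4^{-j},\qquad\gamma_j=\Delta_j^2,\qquad\xi_j=-\tfrac34\Delta_j.$$

Let $w_j$ be the least integer power of two such that $w_j\ge8\gamma_j^2$ and $\omega_c(w_j)\ge\gamma_j$. By concavity $w_j=O(\gamma_j)$, so we may assume $w_j\le\Delta_j/16$. Define

$$\Lambda_j=\frac{257}2\,\frac{w_j}{\gamma_j},\qquad \zeta_j=\sum_{l\ge j}[w_l+\Delta_l(1-w_l)]\gamma_l=O(\Delta_j^3).$$

By the minimality of $w_j$, either $w_j<16\gamma_j^2$ or $\omega_c(w_j)<2\gamma_j$. Thus

$$w_j/\gamma_j\le\max\{4\sqrt{w_j},\ 2w_j/\omega_c(w_j)\}.$$

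The failure of (3.3) gives $s\le C\omega(s)\omega_c(s)\le C\omega(s)^2$ for small $s$. Hence

$$\Lambda_j\le C\omega(w_j)\to0. \tag{5.1}$$

*The constraint.* Write $x=(\xi,\zeta)$ and let $c(x)=\zeta+\psi(\xi)$, where $\psi(\xi)=256\xi^2$ for $\xi\ge0$. On $[\xi_j,\xi_j+\frac12\Delta_j]$ define $\psi$ by

$$\psi(\xi_j)=\gamma_j-\zeta_j,\qquad \psi'(\xi_j+\tau)=8\gamma_j\min\{1,\max\{0,\tau/w_j-1\}\}.$$

On $[\xi_j+\frac12\Delta_j,\xi_{j+1}]$, which has length $\Delta_j/16$, let $\psi$ be the cubic that matches the values and slopes at both ends. Extend $\psi$ by a constant to the left of $\xi_{j_0}$.

The data of the $j$-th cubic are $O(\Delta_j^2)$, so the cubics have uniformly bounded second derivatives. On the other intervals, the change in $\psi'$ over a distance $s$ is at most $8\omega_c(w_j)\min\{1,s/w_j\}\le8\omega_c(s)$. Further, $\psi(\xi)=O(\xi^2)$ and $\psi'(\xi)=O(|\xi|)$ near zero, and $\psi'$ vanishes at every $\xi_j$. Thus $c$ is continuously differentiable, its gradient satisfies (3.2), and this gradient is never zero.

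*The objective.* Define the points

$$p_j=(\xi_j,\zeta_j),\qquad p_j'=(\xi_j+w_j,\ \zeta_j-w_j\gamma_j).$$

Take a smooth function $\varphi$, supported in the disc $\|x\|\le\frac12$, with $\varphi(0)=0$ and $\nabla\varphi(0)=(0,1)^T$. Let

$$f(x)=-\xi-\sum_{j\ge j_0}\Lambda_jw_j\,\varphi\big((x-p_j')/w_j\big).$$

The $j$-th term is supported in the strip $\frac12w_j\le\xi-\xi_j\le\frac32w_j$, and these strips are disjoint. By (5.1), its gradient changes by at most $C\Lambda_j\min\{1,s/w_j\}\le C\omega(s)$ over a distance $s$, and the series of gradients converges uniformly. Hence $f$ is continuously differentiable and $g$ satisfies (3.2).

Outside the strips we have $f=-\xi$ and $\lambda=-\psi'/(1+\psi'^2)$. At $p_j$ and $p_j'$ we have $f=-\xi$, $\partial f/\partial\xi=-1$ and $A=(0,1)^T$. Moreover,

$$c(p_j)=\gamma_j,\quad\lambda(p_j)=0,\qquad c(p_j')=(1-w_j)\gamma_j,\quad\lambda(p_j')=-\Lambda_j.$$

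*The iterations.* Use $B=\operatorname{diag}(1/q,0)$, where $q=1$ at $p_j$ and $q=\frac9{16}-w_j/\Delta_j$ at $p_j'$. Since $\frac12\le q\le1$, these matrices satisfy Conditions 3.1. Write $c^+$ and $\lambda^+$ for the values at a trial point. At $p_j$ and $p_j'$ we have

$$d=(q,-c)^T,\qquad u=(\lambda-\lambda^+)/\beta,\qquad\rho=\max\{-2q,\ 2uc-q\},\qquad\Phi'(0)=-q+uc-\sigma c^2.$$

All the trial points below satisfy $f=-\xi$, so

$$\Phi(\beta)-\Phi(0)=-q\beta-\lambda^+c^++\lambda c+\tfrac12\sigma[(c^+)^2-c^2]. \tag{5.2}$$

We claim that, from $p_j$ with $\sigma=\gamma_j^{-2}$, the algorithm moves to $p_j'$ with $\sigma=\gamma_{j+1}^{-2}$, and then to $p_{j+1}$ without changing $\sigma$. In both states $\sigma c^2\ge1$, so a trial with $uc\le\frac12$ leaves $\sigma$ unchanged. There are four kinds of trial.

(a) Let $\beta\ge\Delta_j$ at $p_j$, or $\beta\ge2\Delta_j$ at $p_j'$. The first coordinate of the trial point is in $[\beta/8,\beta]$, and the second is at least $-\gamma_j$. Hence $c^+\ge4\beta^2-\gamma_j\ge3\gamma_j$ and $-512\beta\le\lambda^+\le0$. It follows that $uc\le512\gamma_j\le\frac12$. Expression (5.2) is at least $-1-\Lambda_j\gamma_j+4>0$, so the trial is rejected.

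(b) Let $2w_j\le\beta\le\frac12\Delta_j$ at $p_j$. Then

$$c^+=(1-\beta)\gamma_j+8\gamma_j(\beta-\tfrac32w_j)\ge(1+\beta)\gamma_j,\qquad-8\gamma_j\le\lambda^+\le0.$$

Thus $uc\le4\gamma_j^2/w_j\le\frac12$. Expression (5.2) is at least $-\beta+\frac12[(1+\beta)^2-1]>0$, so this trial is also rejected.

(c) Let $\beta=w_j$ at $p_j$. The trial point is $p_j'$, and $uc=\frac{257}2$. Hence $\rho=256$, and $\sigma$ is raised to $256\gamma_j^{-2}=\gamma_{j+1}^{-2}$. Now $\Phi'(0)=-\frac{257}2$, and (5.2) equals $-\frac{257}2w_j-\frac12w_j^2$. The trial is accepted.

(d) Let $\beta=\Delta_j$ at $p_j'$. The trial point is $p_{j+1}$, and $-1\le-\Lambda_j\Delta_j\le uc\le0$. Thus $\sigma$ is unchanged and $\mu\beta\Phi'(0)\ge-129\Delta_j>-1$. Expression (5.2) is at most $\frac12[1-256(1-w_j)^2]<-1$, so the trial is accepted.

This proves the claim. Starting from $x_1=p_{j_0}$ and $\sigma_{1,-1}=\gamma_{j_0}^{-2}$, the iterates therefore converge to the origin. There $g=(-1,0)^T$, $A=(0,1)^T$ and $c=0$, so $\chi=1$. □

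The second example shows that Condition 4.1(ii) cannot be replaced by Lipschitz continuity of $g$ and $A$. Let

$$c(\xi,\zeta)=\zeta,\qquad f(\xi,\zeta)=\xi^2\exp\big(K\sin(2\pi\log_2|\xi|)\big),\qquad f(0,\zeta)=0,$$

where $K$ is chosen so that $M=2+2\pi K/\ln2$ equals $5/(4\mu)$. The first derivatives are Lipschitz continuous and $\lambda\equiv0$, so the two rules coincide. Take $x_1=(1,0)$, $B_k=MI$ and $\beta_{k,i}=2^{-i}$.

At a point $(\xi,0)$ with $\xi=2^{-j}$, we have $d=(-\xi,0)^T$ and $\mu\Phi'(0)=-\frac54\xi^2$. The unit step reaches the solution, but it reduces $f$ by only $\xi^2$ and is rejected. The half step reduces $f$ by $\frac34\xi^2>\frac58\xi^2$ and is accepted. Thus Condition 4.1(i) holds, and yet $\alpha_k=\frac12$ for every $k$.

## 6. Discussion

The exponent $\frac12$ comes from two effects. Suppose that all first derivatives have Hölder exponent $a$. A penalty parameter $\sigma$ can force the line search down to steps of length about $s=\sigma^{-1/(2a)}$. The difference quotient of the multipliers over such a step can then raise the parameter to about $s^{2a-2}=\sigma^{(1-a)/a}$. Lemma 3.5 shows that this process stops if $a>\frac12$, and Theorem 5.1 shows that it can continue indefinitely otherwise. The damped rule removes the division by the step-length, and it needs no additional function or gradient evaluation per trial.

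One question about the original rule remains open. If (3.3) holds but (3.4) fails, we have proved only that some accumulation point is stationary. For Hölder exponents this is the range $a<\frac13$, $a+b>1$, which does not arise when $a=b$.

The example of Theorem 5.1 uses step halving and specially chosen matrices, as the theorems of [12] permit. It does not decide the behaviour of the particular interpolation and BFGS formulae in their numerical experiments. We have retained their assumptions on rank and on the matrices $B_k$, and we have not compared the two rules numerically.
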